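# Finite Termination of Inexact Preconditioned Steepest Descent with the Most Favourable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Munthe-Kaas (1987) bounded the damage done to steepest descent when the preconditioning system $Mz=r$ is solved with relative residual $\delta$, and noticed in experiments that small errors sometimes help. We determine how much they can help. For all symmetric positive definite $A$ and $M$, every starting vector, and $0<\delta\le 1/2$, there are errors within the tolerance that lead to the exact solution of $Ax=b$ in at most
$$\Big(\frac\pi4+\varepsilon\Big)\frac1\delta+C_\varepsilon\ln\frac{\kappa_1\kappa_2}{\delta}\,\ln\frac{\kappa_2}{\delta}$$
steps. Here $\kappa_1=\mathrm{cond}(M^{-1}A)$, $\kappa_2=\sqrt{\mathrm{cond}(M)}$, and $\varepsilon>0$ is arbitrary. The order of the matrix does not enter. The constant $\pi/4$ is optimal. For $M=I$, $\kappa_1\ge2$ and small $\delta$, the hardest systems need a number of steps of exact order $1/\delta+\ln\kappa_1\ln(1/\delta)$. Arithmetic is exact and the errors are constructed from full knowledge of the system, so the result describes the limits of the error model and is not a practical solver.

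## 1 Introduction

An error in the preconditioning step is normally treated as an opponent. For steepest descent, Munthe-Kaas (1987) found the sharp one-step bound under the worst error of relative size $\delta$. It applies when $\kappa_2\tan(\psi/2)<1$, where $\sin\psi=\delta$. Golub and Ye (1999), Notay (2000) and Knyazev and Lashuk (2007) treat conjugate gradients and variable preconditioners. De Klerk, Glineur and Taylor (2017) give the tight worst case for strongly convex functions.

Munthe-Kaas also reported that the perturbed iteration was often faster than the exact one. Knyazev and Lashuk saw a related effect with random preconditioners. This raises the opposite question: how fast is the algorithm under the *best* errors of relative size $\delta$?

The only general guarantee we know of comes from taking all errors to be zero, which gives $O(\kappa_1)$ steps per digit. Finite termination is known when the algorithm is changed. Conjugate gradients need at most $n$ steps for a system of order $n$, as does the gradient method with the reciprocal eigenvalues as step lengths. Yuan (2006) has a terminating step length rule for $n=2$. Mudrik, Kaminer and Khargonekar (2026) view optimization as minimum-time control, with steps in the span of the observed gradients, and recover conjugate gradients.

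We leave the algorithm and its exact line search unchanged, and show that the errors alone can make it terminate. The number of steps is bounded independently of $n$ and grows only with the logarithms of the condition numbers. No restriction on $\kappa_2\delta$ is needed (Theorem 8). For $M=I$ and small $\delta$ we prove a matching lower bound, for every prescribed accuracy (Theorem 11).

We use Akaike's (1959) description of steepest descent as a transformation of probability measures. The monotonicity of the variance, the limiting zigzag between the extreme eigenvectors, and the stability threshold of that zigzag are known; see Pronzato, Wynn and Zhigljavsky (2006). Our errors turn the zigzag until one of its two directions is an eigenvector, which takes a total angle of about $\pi/4$. On the way the interior eigenvalues become unstable, so their components must be removed in time.

## 2.1 The algorithm

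Let $A$ and $M$ be symmetric positive definite, and let $0<\delta\le1/2$. For $k=0,1,2,\dots$ the iteration is
$$
\begin{aligned}
&r_k=b-Ax_k,\qquad Mz_k=r_k+q_k,\qquad \|q_k\|\le\delta\|r_k\|,\\
&\alpha_k=\frac{(z_k,r_k)}{(z_k,Az_k)},\qquad x_{k+1}=x_k+\alpha_kz_k,
\end{aligned}\tag{2.1}
$$
where $\|\cdot\|$ is the Euclidean norm. It *terminates* when $r_k=0$.

Put $W=M^{-1/2}AM^{-1/2}$, $g=M^{-1/2}r$, $p=M^{1/2}z$ and $\|v\|_M=\|M^{1/2}v\|$. One step then reads
$$g^+=g-\frac{(p,g)}{(p,Wp)}\,Wp,\qquad \|p-g\|_M\le\delta\|g\|_M. \tag{2.2}$$
We call a step *admissible* if this inequality holds, and *exact* if $p=g$.

If $\kappa_1=1$, one exact step terminates. Otherwise we scale $A$ and $b$ so that the extreme eigenvalues of $W$ are $1$ and $\kappa_1$, and put $X=(W-I)/(\kappa_1-1)$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. We fix $\gamma>0$ below a sufficiently small absolute constant, and set
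$$\rho=\frac{\gamma\delta}{5\kappa_2},\qquad L=\ln\frac{\kappa_1}{\rho}.$$
Since $\rho\le\delta/\kappa_2$, every step with $\|p-g\|\le\rho\|g\|$ is admissible.

## 2.2 Derivation of the favourable errors

For $g\ne0$, let $\nu$ be the probability measure on $[0,1]$ with $\int\varphi\,d\nu=(g,\varphi(X)g)/(g,g)$. Write $\mu$ for its mean and $s$ for its variance. With $Q(t)=t(1-t)$ we have
$$Q(\mu)=s+\int Q\,d\nu\ \ge\ s. \tag{2.3}$$
We follow two further quantities:
$$F=\max_{\operatorname{supp}\nu}Q,\qquad H=-\ln\big(\nu\{0\}\,\nu\{1\}\,s\big)\ge0 .$$
An exact step produces a multiple of $(X-\mu)g$, whose measure is $\nu'=(t-\mu)^2\nu/s$. A prime always refers to this transformation.

**Lemma 1.** *If $H<\infty$, then $s'\ge s$, $\ \mu\mu'\ge s$, $\ (1-\mu)(1-\mu')\ge s$, and*
$$H-H'=2\ln\frac{Q(\mu)}{s}+\ln\frac{s'}{s}. \tag{2.4}$$
*Both terms on the right are nonnegative.*

**Proof:** The Cauchy–Schwarz inequality gives
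$$s^2=\Big(\int(t-\mu)(t-\mu')\,d\nu\Big)^2\le ss',\qquad s^2=\Big(\int t(t-\mu)\,d\nu\Big)^2\le\mu\cdot s\mu'.$$
The third inequality follows on replacing $t$ by $1-t$. Finally, $\nu'\{0\}\nu'\{1\}=(Q(\mu)/s)^2\,\nu\{0\}\nu\{1\}$. ♦

The first error puts both extreme eigenvectors into the residual.

**Lemma 2.** *From any $g\neq0$ there is an admissible step after which $H\le CL$.*

**Proof:** Let $\|g\|=1$. Take unit eigenvectors $u,v$ of $W$ for the eigenvalues $1,\kappa_1$, and write $g_u=(g,u)$, $g_v=(g,v)$. For $p=g+y_1u+y_2v$, the new residual is a positive multiple of
$$G=(p,Wp)\,g-(p,g)\,Wp .$$
Both $(G,u)$ and $(G,v)$ are polynomials of degree at most two in $y=(y_1,y_2)$. In the first, $y_2^2$ and $y_1$ have coefficients $\kappa_1g_u$ and $g_u^2-1$. In the second, $y_1^2$ and $y_2$ have coefficients $g_v$ and $\kappa_1(g_v^2-1)$. So each has a coefficient of modulus at least $1/2$.

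By compactness, the maximum modulus on the unit disc of a product of two quadratic polynomials is at least $c$ times the product of their largest coefficient moduli. After scaling, some $y$ with $\|y\|\le\rho$ therefore has $|(G,u)(G,v)|\ge c\rho^4$. As $\|G\|\le8\kappa_1$, the new measure satisfies $\nu\{0\}\nu\{1\}\ge c\rho^8\kappa_1^{-4}$. Its variance is at least $\nu\{0\}\nu\{1\}$. ♦

No later step will enlarge the support of $\nu$, so from now on $F$ never increases. The second kind of error removes a small part of the spectrum completely.

**Lemma 3 (Deleting step).** *Suppose that $H<\infty$ and $\mu\le4s$. Let $E\subset\{Q>\gamma s\}$ satisfy $\nu(E)\le\rho^4$ and $\nu'(E)\le\rho^4$, and let $\tilde\nu$ be $\nu$ conditioned on the complement of $E$. Then an admissible step leads to the measure $\nu^+=\tilde\nu'$. Moreover $s^+\ge(1-2\rho^4)s$ and $H^+\le H+1$.*

**Proof:** Write $g=\tilde g+h$, where $h$ is the spectral component belonging to $E$. Put
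$$\theta=\frac{(\tilde g,W\tilde g)}{(\tilde g,\tilde g)}=1+(\kappa_1-1)\tilde\mu,\qquad p=\tilde g+\theta W^{-1}h .$$
Then $(p,Wp)=\theta(p,g)$, so $g^+=\tilde g-W\tilde g/\theta$. This is the exact step from $\tilde g$.

We have $\tilde\mu\le\mu/(1-\rho^4)\le5s$, and $t>\gamma s$ on $E$. Hence $0<\theta/\lambda\le5/\gamma$ for each eigenvalue $\lambda$ of $W$ present in $h$. It follows that $\|p-g\|\le(5/\gamma)\rho^2\|g\|\le\rho\|g\|$.

Next, $\int(t-\mu)^2d\tilde\nu\ge s(1-\nu'(E))$, and
$$(\tilde\mu-\mu)^2=\frac{\big(\int_E(t-\mu)\,d\nu\big)^2}{(1-\nu(E))^2}\le\frac{\nu(E)\,s\,\nu'(E)}{(1-\nu(E))^2}\le\rho^4s .$$
Thus $\tilde s\ge(1-2\rho^4)s$. Conditioning does not decrease the masses at $0$ and $1$. Lemma 1, applied to $\tilde\nu$, finishes the proof. ♦

Exact steps create the opportunity to delete. Let $J$ be the least integer with $(1+\gamma/2)^{-2J}\le\rho^4$, and let $K=2J+3$. Then $K=O(\gamma^{-1}\ln(1/\rho))$.

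**Lemma 4 (Cleaning).** *Let $H<\infty$.*

*(a) A sequence of exact steps followed by one deleting step leads to $F\le(2+2\gamma)s$.*

*(b) If initially $F\le(2-\gamma)s$, such a sequence leads to $F\le2\gamma s$.*

*In both cases the deleting step starts from a measure with $\mu\le\min(2/3,4s)$. The number of steps is at most $K(1+10\Delta/\gamma)$, where $\Delta$ is the decrease of $H$ during the exact steps.*

**Proof:** As long as the next $K$ exact steps would decrease $H$ by more than $\gamma/10$, perform them. Since $H\ge0$, this stops. Call the current measure $\nu_0$ and its exact successors $\nu_1,\dots,\nu_K$. By (2.3) and (2.4),
$$s_0\le s_k\le Q(\mu_k)\le e^{\gamma/10}s_0\qquad(k<K).$$
For $k\le K-2$, the numbers $\mu_k\mu_{k+1}$ and $(1-\mu_k)(1-\mu_{k+1})$ are at least $s_0$ by Lemma 1. Their product is $Q(\mu_k)Q(\mu_{k+1})$, so both lie in $[s_0,e^{\gamma/5}s_0]$. This has two consequences.

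First, $s_0\le1/4$ shows that one of $\mu_k,\mu_{k+1}$ is at most $2/3$. That mean satisfies $\mu\le3Q(\mu)\le4s_0$. Call its index *low*.

Second, $\nu_{k+2}=\chi_k^2\,\nu_k$, where
$$\chi_k(t)=\frac{\mu_k\mu_{k+1}(1-t)+(1-\mu_k)(1-\mu_{k+1})\,t-Q(t)}{\sqrt{s_ks_{k+1}}}.$$
Using $e^{\gamma/5}\le1+\gamma/4$, we find
$$
\begin{aligned}
|\chi_k|&\ge1+\gamma/2&&\text{on } E_+=\{Q>(2+\gamma)s_0\},\\
|\chi_k|&\le1-\gamma/2&&\text{on } E_-=\{\gamma s_0<Q\le(2-\gamma)s_0\}.
\end{aligned}
$$
All the measures have total mass one. Hence $\nu_k(E_+)\le\rho^4$ and $\nu_{2J+k}(E_-)\le\rho^4$ for $k=0,1,2$.

For (a), advance to a low index $k\in\{0,1\}$ and delete $\{Q>(2+\gamma)s_k\}$, which is contained in $E_+$. For (b), advance to a low index $k\in\{2J,2J+1\}$ and delete $\{Q>\gamma s_k\}$. Since $F\le(2-\gamma)s_0$, the part of this set in the support is contained in $E_-$. In both cases Lemma 3 applies and gives the stated bound on $F$. ♦

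The third kind of error turns the zigzag. For $|\tau|\le\gamma$, let $\hat p=(I+\tau X)^{-1}g$. Its measure $\hat\nu$ is proportional to $(1+\tau t)^{-2}\nu$, so
$$\frac{d\hat\nu}{d\nu}=1-2\tau(t-\mu)+O(\tau^2). \tag{2.5}$$
The *tilted step* uses $p=(1+\tau\hat\mu)\hat p$. Then
$$g-p=\tau w,\qquad w=(X-\hat\mu)\hat p\ \perp\ \hat p .$$
The new residual lies in the span of $\hat p$ and $w$ and is orthogonal to $\hat p$, so it is a multiple of $w$. If it vanishes, the iteration has terminated early, and we disregard this case. Thus $\nu^+=\hat\nu'$. By (2.5), the variance and the end masses of $\hat\nu$ are those of $\nu$ times $1+O(|\tau|)$. Consequently
$$H^+\le H+C|\tau|,\qquad a:=\frac{\|g-p\|}{\|g\|}\le\frac{|\tau|\sqrt{\hat s}}{1-\gamma}\le|\tau| . \tag{2.6}$$

To *tilt towards* a value $\tau^*$ means the following. If $\tau=\tau^*$ is admissible, we use it and call the step *full*. Otherwise, by continuity, some $\tau$ between $0$ and $\tau^*$ gives $\|g-p\|_M=\delta\|g\|_M$. We use that value and call the step *saturated*.

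The error in a tilted step is parallel to the next residual. For this reason an ill-conditioned $M$ costs only a logarithm.

**Lemma 5.** *A saturated step has $|\tau|\ge\delta/\kappa_2$. A run of $m$ consecutive saturated steps satisfies*
$$m\le\frac1\delta\sum a_k+\ln\kappa_2 ,$$
*where the sum is over the run.*

**Proof:** Let $\omega(v)=\|v\|_M/\|v\|$. The ratio of any two values of $\omega$ is at most $\kappa_2$. Saturation means that $a_k/\delta=\omega(g_k)/\omega(g_{k+1})$, and with (2.6) this gives the first claim. Over a run the product telescopes, so $\prod(a_k/\delta)\ge1/\kappa_2$. Now sum the inequality $1\le y-\ln y$ at the points $y=a_k/\delta$. ♦

## 2.3 Termination of the algorithm (2.1)

Suppose that $H<\infty$ and that $\nu$ is supported in two clusters $[0,f]$ and $[1-f,1]$, with $f\le\gamma$. Let their masses be $P_0$ and $P_1$. We measure progress by
$$\xi=\tfrac12\ln(P_1/P_0),\qquad Y=|\xi| .$$
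Let $B\in[0,2f]$ be the conditional mean of $t$ on the left cluster plus the conditional mean of $1-t$ on the right cluster.

Since $P_0P_1=1/(4\cosh^2Y)$, splitting the variance into its parts between and within the clusters gives
$$\frac{(1-2f)^2}{4\cosh^2Y}\le s\le\frac1{4\cosh^2Y}+f^2 . \tag{2.7}$$
Reweighting by $(1+\tau t)^{-2}$ gives
$$\hat\xi=\xi-\tau\,(1+O(\gamma)),\qquad \hat B=B+O(|\tau|f). \tag{2.8}$$
Exact steps can undo some of the progress, but the losses telescope.

**Lemma 6.** *If $f\le s/2$, then $|Y'-Y|\le(B-B')/s$.*

**Proof:** By (2.3), $\mu$ and $1-\mu$ are at least $s$. So $\mu$ lies between the clusters, and $d=|t-\mu|\ge s/2$ on both. Write $\langle\cdot\rangle_i$ for the conditional mean on cluster $i$, and put $e_i=\langle d\rangle_i$ and $V_i=\langle d^2\rangle_i-e_i^2$.

We have $P_0e_0=P_1e_1$ and $P_i'=P_i(e_i^2+V_i)/s$. Therefore
$$2|\xi+\xi'|=\Big|\ln\frac{1+V_1/e_1^2}{1+V_0/e_0^2}\Big|\le\sum_i\frac{V_i}{e_i^2}.$$
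Under $\nu'$, the conditional mean of the same function $d$ is
$$\frac{\langle d^3\rangle_i}{\langle d^2\rangle_i}\ge\frac{\langle d^2\rangle_i}{\langle d\rangle_i}=e_i+\frac{V_i}{e_i}.$$
Hence $B-B'\ge\sum_iV_i/e_i\ge(s/2)\sum_iV_i/e_i^2\ge s|\xi+\xi'|\ge s|Y'-Y|$. ♦

A *stage* starts from a measure with $H<\infty$ and $F\le2\gamma s$. Let $\sigma$ denote the sum of the values $|\tau|$ used so far in the stage. Until $\sigma=1$, we tilt towards the value of modulus $\min(\gamma,1-\sigma)$ whose sign is opposite to that of $\xi$ (either sign if $\xi=0$). By Lemma 5 this takes finitely many steps, and at most $1+1/\gamma$ of them are full. The stage ends with the cleaning of Lemma 4(b).

**Lemma 7.** *The cleaning at the end of a stage is possible, so the stage ends with $F\le2\gamma s$. If $Y_*$ and $Y_{**}$ are the initial and final values of $Y$, then*
$$Y_{**}=Y_*+1+O(\gamma),\qquad \sum a_k\le(1+O(\gamma))\int_{Y_*}^{Y_{**}}\frac{dy}{2\cosh y},$$
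*where the sum is over the tilted steps. Throughout the stage, $s\le Ce^{-2Y_*}$.*

**Proof:** Let $s_*$ be the initial variance. Since $\min(t,1-t)\le2Q(t)$, all measures of the stage lie in two clusters with $f=4\gamma s_*\le\gamma$. By (2.7), $1/(4\cosh^2Y_*)\ge s_*/2$. By (2.7) again, every measure on these clusters with $Y\le Y_*+3$ satisfies
$$s=\frac{1+O(\gamma)}{4\cosh^2Y}\ \ge\ cs_*\ \ge\ 2f . \tag{2.9}$$

We claim that up to the deleting step
$$Y=Y_*+\sigma+O(\gamma). \tag{2.10}$$
Regard exact steps as tilted steps with $\tau=0$, and suppose that all measures $\hat\nu_k$ so far have $\hat Y_k\le Y_*+3$. By (2.8), passing from $\nu_k$ to $\hat\nu_k$ increases $Y$ by $|\tau_k|(1+O(\gamma))$. By Lemma 6 and (2.9), the passages from $\hat\nu_k$ to $\nu_{k+1}$ change $Y$ by at most
$$\frac1{cs_*}\sum_k(\hat B_k-B_{k+1})\le\frac{2f+O(f\sigma)}{cs_*}=O(\gamma)$$
in total. This proves (2.10) at the current step, with a constant independent of the number of steps. For small $\gamma$, the next $\hat Y$ is then also at most $Y_*+3$, and the induction continues.

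In particular $F\le2\gamma s_*\le(2-\gamma)s$ when the tilting ends, so Lemma 4(b) applies.

At the deleting step $\mu\le2/3$. Hence $P_0\ge1/4$, and $t-\mu\ge1/5$ on the right cluster. The mass deleted on the left is at most $\rho^4\le4\rho^4P_0$. On the right it is at most $25s\,\nu'(E)\le50\rho^4P_1$, by (2.9). So conditioning changes $Y$ by $O(\rho^4)$. By Lemma 6, the exact step from $\tilde\nu$ changes it by $O(f/s_*)=O(\gamma)$. This proves the formula for $Y_{**}$, and (2.9) gives the bound on $s$.

Finally, (2.6), (2.9) and (2.10) give
$$a_k\le(1+O(\gamma))\,\frac{|\tau_k|}{2\cosh(Y_*+\sigma_k)}.$$
The function $\ln\cosh$ is 1-Lipschitz and $|\tau_k|\le\gamma$. So the sum is at most $1+O(\gamma)$ times the integral over $[Y_*,Y_*+1]$. Moving the upper limit to $Y_{**}$ costs another factor $1+O(\gamma)$. ♦

We can now describe the whole sequence of errors.

**i) Start.** Apply Lemma 2 and then Lemma 4(a). Afterwards $H=O(L)$ and $F\le(2+2\gamma)s$.

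**ii) Stabilization.** While $F>(2-\gamma)s$, take one of the following two steps. Note that $s\le1/7$ here, because $F\le1/4$.

If $Q(\mu)\ge1.1s$, take an exact step. It decreases $H$ by at least $2\ln1.1$.

Otherwise $\int Q\,d\nu<s/10$ and $(1-2\mu)^2=1-4Q(\mu)>0.36$. The third central moment
$$m_3=(1-2\mu)s-\int(t-\mu)Q\,d\nu$$
then has $|m_3|\ge s/2$. Tilt towards $-\gamma\operatorname{sign}m_3$. By Lemma 1 and (2.5),
$$s^+\ge\hat s=s-2\tau m_3+O(\tau^2s)\ge s\,e^{|\tau|/2}.$$

The loop ends at the latest when $s$ has grown by the factor $(2+2\gamma)/(2-\gamma)\le e^{2\gamma}$. Hence $\sum a_k\le\sum|\tau_k|\le5\gamma$. There are at most five full steps, finitely many saturated steps and, by (2.6), $O(L)$ exact steps. After the loop, Lemma 4(b) gives $F\le2\gamma s$.

**iii) Turning.** Perform stages one after another. Each increases $Y$ by at least $1/2$. By Lemmas 4 and 7, after $O(L)$ stages we arrive at a deleting step with $\mu\le4s\le\rho^2/\kappa_1$.

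**iv) Last step.** In place of that deleting step, take $p=W^{-1}g$, which gives $g^+=0$. It is admissible, because with $\lambda=1+(\kappa_1-1)t$,
$$\frac{\|p-g\|^2}{\|g\|^2}=\int(1-1/\lambda)^2d\nu\le\int(\lambda-1)\,d\nu\le\kappa_1\mu\le\rho^2 .$$

It remains to count. After the first step $H=O(L)$. By Lemma 3 and (2.6), its increases total $O(1)$ in i) and ii), and $O(1)$ in each stage. Since $H\ge0$, its decreases total $O(L)$. There are $O(L)$ cleanings, so by Lemma 4 they take $O(KL/\gamma)$ steps altogether.

The full steps and the exact steps of ii) number $O(L/\gamma)$, and so do the maximal runs of saturated steps. Summing Lemma 7 over the stages and adding the contribution of ii), we get
$$\sum a_k\le5\gamma+(1+O(\gamma))\int_0^\infty\frac{dy}{2\cosh y}=\frac\pi4+O(\gamma).$$
By Lemma 5 there are at most $(\pi/4+O(\gamma))/\delta+O(L/\gamma)\ln\kappa_2$ saturated steps. The total number of steps is therefore at most
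$$\frac{\pi/4+C\gamma}{\delta}+\frac{C}{\gamma^2}\,\ln\frac{\kappa_1}{\rho}\,\ln\frac1\rho .$$
Choosing $\gamma$ with $C\gamma\le\varepsilon$ gives the main result.

**Theorem 8 (Termination with favourable errors).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $A$ and $M$ be symmetric positive definite matrices of any order, let $b$ and $x_0$ be arbitrary, and let $0<\delta\le1/2$. Then there are errors with $\|q_k\|\le\delta\|r_k\|$ for which (2.1) reaches $A^{-1}b$ in at most*
$$\Big(\frac\pi4+\varepsilon\Big)\frac1\delta+C_\varepsilon\ln\frac{\kappa_1\kappa_2}{\delta}\,\ln\frac{\kappa_2}{\delta}$$
*steps, where $\kappa_1=\mathrm{cond}(M^{-1}A)$ and $\kappa_2=\sqrt{\mathrm{cond}(M)}$.*

## 2.4 Proof that the bound in Theorem 8 is optimal for $M=I$

In this section $M=I$ and $\delta\le\delta_0$, where $\delta_0\le1/16$ is a sufficiently small absolute constant. We write $\Phi_k=(r_k,A^{-1}r_k)$ for the squared $A$-norm of the error, and $v(j)$ for the components of a vector $v$. Each of the two terms in the bound has its own example.

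**Lemma 9.** *Let $A=\mathrm{diag}(1,\kappa)$ with $\kappa\ge2$, and let $r_0=(1,1)^T$. For all admissible errors, termination takes at least $\pi/(4\delta)-C$ steps. If $\Phi_N\le\eta^2\Phi_0$ with $0<\eta\le1/2$, then $N\ge c\min\{1/\delta,\ \kappa\ln(1/\eta)\}$.*

**Proof:** Let $\psi=\arcsin\delta$, and let $\beta_k$ be the angle between $r_k\neq0$ and the nearest coordinate axis. The direction $z_k$ is within the angle $\psi$ of $r_k$, and $r_{k+1}\perp z_k$. Hence $\beta_k\ge\pi/4-k\psi$.

Consider one step, scaled so that $\|r\|=1$, and put $R=\Phi_{k+1}/\Phi_k=1-(z,r)^2/\big((z,Az)(r,A^{-1}r)\big)$. Lagrange's identity gives
$$\frac{R}{1-R}=\frac{\big(\kappa z(2)r(1)-z(1)r(2)\big)^2}{\kappa\,(z,r)^2}.$$
Since $z=r+q$ and $|r(1)r(2)|=\frac12\sin2\beta_k\ge2\beta_k/\pi$,
$$|\kappa z(2)r(1)-z(1)r(2)|\ge(\kappa-1)|r(1)r(2)|-\kappa\delta\ge\kappa(\beta_k/\pi-\delta).$$
So $R=0$ requires $\beta_k\le\pi\delta$, and then $k\ge(\pi/4-\pi\delta)/\psi\ge\pi/(4\delta)-C$.

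For $k\le\pi/(8\psi)$ we have $\beta_k/\pi-\delta\ge1/16$ and $(z,r)\le17/16$. Thus $R/(1-R)\ge\kappa/289$, which implies $R\ge e^{-289/\kappa}$. This proves the second claim. ♦

In the next example each eigenvalue has to be damped by step lengths close to its reciprocal. We count them by averaging $\ln|1-\alpha\lambda|$, a familiar device from potential theory; Altschuler and Parrilo (2024) use it for random step lengths.

**Lemma 10.** *Let $\kappa\ge1/\delta$. There are a diagonal matrix $A$ with $\mathrm{cond}(A)\le\kappa$ and a residual $r_0$ such that, for all admissible errors, $\Phi_N\le\Phi_0/4$ implies $N\ge\frac1{168}\ln\kappa\,\ln(1/\delta)$.*

**Proof:** Put $\ell=\ln(1/\delta)$, and take
$$\lambda_j=e^{j/\ell},\qquad r_0(j)=\ell^{-1/2}\lambda_j^{1/4},\qquad 0\le j\le\ell\ln\kappa .$$
We use twice that a nonnegative unimodal function on the real line satisfies
$$\sum_j\varphi(y+j/\ell)\le\max\varphi+\ell\int\varphi . \tag{2.11}$$

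Rescale each $z_k$ to be the orthogonal projection of $r_k$ on its own line, and redefine $q_k=z_k-r_k$. The iterates do not change, and now
$$(z_k,r_k)=\|z_k\|^2,\qquad\alpha_k>0,\qquad\|q_k\|\le2\delta\|z_k\|,\qquad\|r_k\|\le2\|z_k\| .$$
Define
$$T_k=\sum_{i\le k}\alpha_i,\qquad D_k=\sum_{i\le k}\alpha_i\|z_i\|^2=\Phi_0-\Phi_{k+1},$$
with $T_{-1}=D_{-1}=0$. The displacement $d=x_{k+1}-x_0$ satisfies $\|d\|^2\le T_kD_k$ and $D_k=2(r_0,d)-(d,Ad)$. Therefore
$$\frac{D_k}2\le2(r_0,d)-(d,Ad)-\frac{\|d\|^2}{2T_k}\le\frac1\ell\sum_j\frac{\lambda_j^{1/2}}{\lambda_j+1/(2T_k)}\le4\sqrt{2T_k}.$$
The last inequality is (2.11) for $\varphi(y)=e^{y/2}/(e^y+1/(2T_k))$, whose integral is $\pi\sqrt{2T_k}$ and whose maximum is $\frac12\sqrt{2T_k}$. So
$$D_k\le12\sqrt{T_k}. \tag{2.12}$$

The terms with $j\le\ell$ show that $\Phi_0\ge1/2$. Hence $\Phi_N\le\Phi_0/4$ forces $D_{N-1}\ge3/8$, and so $T_{N-1}\ge2^{-10}$.

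Consider the indices $j$ with $\lambda_j\ge2^{10}\delta^{-1/2}$. Since $\ln\kappa\ge\ell$ and $\delta_0$ is small, there are at least $\frac14\ell\ln\kappa$ of them. For each, let $k=k(j)<N$ be the first step with $\lambda_jT_k\ge\delta^{-1/2}$. We distinguish two cases.

*Case 1: $\alpha_k<T_k/\ell$.* Then $k\ge1$ and $T_k/T_{k-1}\le e^{2/\ell}$. As $\delta^{-1/2}/T_k\le\lambda_j<\delta^{-1/2}/T_{k-1}$, at most two indices share this $k$. So at most $2N$ indices belong to this case.

*Case 2: $\alpha_k\ge T_k/\ell$.* By (2.12),
$$\|r_k\|^2\le4D_k/\alpha_k\le48\,\ell\,T_k^{-1/2}\le48\,\ell\,\lambda_j^{1/2}\delta^{1/4}.$$
Thus $|r_k(j)|\le7\ell\delta^{1/8}r_0(j)$. We show that the errors cannot account for this reduction. In the recurrence
$$r_{i+1}(j)=(1-\alpha_i\lambda_j)\,r_i(j)-\alpha_i\lambda_jq_i(j),$$
the error terms satisfy
$$\sum_{i<k}\alpha_i\lambda_j|q_i(j)|\le2\delta\lambda_j\sqrt{T_{k-1}D_{k-1}}\le7\delta\lambda_jT_{k-1}^{3/4}\le7\ell^{1/2}\delta^{5/8}r_0(j).$$
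Bounding $|1-\alpha_i\lambda_j|$ from below by $\min(1,|1-\alpha_i\lambda_j|)$ and iterating, we obtain
$$\prod_{i<k}\min(1,|1-\alpha_i\lambda_j|)\le14\,\ell\,\delta^{1/8}\le\delta^{1/10}.$$
Let $\Lambda(y)=\min\{\ell,\ \max(0,-\ln|1-e^y|)\}$. The last inequality implies
$$\sum_{i<N}\Lambda(\ln\alpha_i+j/\ell)\ge\ell/10 .$$
The function $\Lambda$ is unimodal with maximum $\ell$, and its integral is at most $-\int_0^2\ln|1-u|\,du/u=\pi^2/4$. By (2.11), each step $i$ contributes at most $4\ell$ when we sum over $j$. So at most $40N$ indices belong to this case.

Together the two cases give $42N\ge\frac14\ell\ln\kappa$. ♦

For $M=I$, let $N(\kappa,\delta,\eta)$ be the least number of steps within which suitable admissible errors achieve $\Phi_k\le\eta^2\Phi_0$, for every system of any order with $\mathrm{cond}(A)\le\kappa$ and every starting vector. The value $\eta=0$ means termination, and we set $\ln(1/0)=\infty$.

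**Theorem 11.** *For $\kappa\ge2$, $0<\delta\le\delta_0$ and $0\le\eta\le1/2$, the number $N(\kappa,\delta,\eta)$ lies between two positive absolute multiples of*
$$\min\Big\{\kappa\ln\frac1\eta,\ \ \frac1\delta+\ln\kappa\,\ln\frac1\delta\Big\}.$$
*Moreover, $\delta\,N(\kappa,\delta,0)\to\pi/4$ whenever $\delta\to0$, $\kappa\ge2$ and $\delta\ln\kappa\,\ln(1/\delta)\to0$.*

**Proof:** Exact steps achieve the first term of the minimum, by the classical Kantorovich bound $\Phi_{k+1}\le\big(\frac{\kappa-1}{\kappa+1}\big)^2\Phi_k$. Theorem 8 with $\kappa_2=1$ achieves the second, because $\ln^2(1/\delta)\le1/\delta$.

If $\ln\kappa\ln(1/\delta)\le1/\delta$, the lower bound follows from Lemma 9. Otherwise $\kappa\ge1/\delta$, and it follows from Lemma 10. The limit follows from Lemma 9 and Theorem 8, since $\varepsilon$ is arbitrary. ♦

In particular, when $\kappa\ge1/\delta$, halving the error on the hardest systems takes the same order of steps as finding the exact solution.

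## 3 Examples and remarks

**The model problems.** The first test problem of Munthe-Kaas (1987) is the second difference matrix of order $n$, with $M=I$. Here $\kappa_1$ is of order $n^2$, and the Kantorovich bound gives order $n^2$ steps per digit. For fixed $\delta$, Theorem 8 gives termination in $O(\ln n)$ steps. His last test problem has the same $\kappa_1$, but $\kappa_2=n$, so his worst-case theorem requires $\delta$ below about $2/n$. Theorem 8 gives termination in $O(\ln^2n)$ steps for every fixed $\delta\le1/2$. Our constants are large, and these statements are not numerical predictions for the sizes he tested.

**Variable preconditioners.** Apply Theorem 8 to the matrix $W$ with the identity as preconditioner. As in Knyazev and Lashuk (2007), a Householder reflection lets us write $p_k=C_kg_k$, with $C_k$ symmetric and $\|C_k-I\|\le\delta$. So for every $A$, $M$, $b$ and $x_0$ there are symmetric preconditioners $M_k$ with
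$$(1-\delta)M^{-1}\preceq M_k^{-1}\preceq(1+\delta)M^{-1}$$
which, applied exactly, terminate steepest descent within $(\pi/4+\varepsilon)/\delta+C_\varepsilon\ln(\kappa_1/\delta)\ln(1/\delta)$ steps. In this formulation $\mathrm{cond}(M)$ plays no part.

**Limitations.** The deleting steps use spectral projections and solves with $W$, and they rely on exact arithmetic. Our lower bounds hold for every sequence of errors, random ones included, but we make no claim that random errors come near the upper bound. We have not determined whether the logarithms of $\kappa_2$ in Theorem 8 are necessary.
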